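\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\Reals{\mathbb{R}}
\def\Ints{\mathbb{Z}}
\def\Prob{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\X{\mathscr{X}}
\def\Cov{\mathscr{C}}
\def\V{\mathcal{V}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{The critical order of quasi-periodicity\\ in stationary environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-line gradient learning is usually analyzed on data that are stationary in time. Bellettini, Betti and Gori proposed a deterministic substitute for this assumption. An environment is quasi-periodic of order $p$ if the input at time $t$ comes back, up to an error $O(t^{-p})$, after a delay that increases with $t$. Their consistency bound for the weights decays when $p>1/2$. This paper determines how far such a theory can be pushed on stationary data. A stationary ergodic environment of bounded speed that is quasi-periodic of some order $p>1/4$ must be periodic, whereas a hierarchy of day-night rhythms gives an aperiodic one of order exactly $1/4$. It follows that, for stable dissipative learning with a gradient that determines the input, the best consistency exponent in aperiodic stationary environments is $1/4$, and that it is attained.
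\end{abstract}

\section{Introduction}
The convergence theory of stochastic gradient rests on statistical assumptions about the stream of examples~\cite{RS}. One of the weakest in common use is stationarity, which already suffices for universally consistent on-line learning~\cite{Hanneke}. Bellettini, Betti and Gori~\cite{BBG} replace such assumptions by a property of the single input signal. They call $x$ \emph{quasi-periodic of order $p$} if $\|x(t)-x(\gamma(t))\|=O(t^{-p})$ for a map with $\gamma(t)>t$ and $\gamma'>1$. For the dynamics derived from the principle of least cognitive action~\cite{BG}, they state the consistency bound $\|w(t)-w(\gamma(t))\|=O(t^{-(p-1/2)})$ on the weights, and an energy bound for $p>3/2$. They also suggest that quasi-periodicity is a counterpart of the usual statistical hypotheses. This raises two questions. How low must $p$ be for the theory to apply to stationary data that are not simply periodic? And what consistency exponent is possible on such data?

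We show that the answer to both is $1/4$. Lowering the thresholds of~\cite{BBG} to any value above $1/4$ admits no aperiodic stationary environment, and at $1/4$ such environments exist. Later work on momentum with dependent data has dealt with resonance under periodic inputs~\cite{Banman} and with the cost of tracking a drifting minimizer~\cite{Sahu}. In ergodic theory, quantitative recurrence~\cite{Bosh,Rousseau} estimates how soon an orbit returns near its starting point. Quasi-periodicity asks that the returns of all the points of an orbit fit into one continuous increasing map. We know of no earlier bound on the order of an aperiodic stationary environment, and of no earlier example of positive order.

Our example is a continuous-time variant of a Toeplitz sequence~\cite{JK}. It uses the day-night rhythm, which appears in~\cite{BBG} for another purpose. The impossibility proof compares pieces of the signal in the Fr\'echet distance~\cite{AG}. Its main step is a descent in which the scale shrinks by a large factor while the error roughly doubles, an idea suggested by the Solovay--Kitaev algorithm~\cite{DN}. The number $4$ then comes from the same recursion that gives the optimal acceleration ratio of contract algorithms~\cite{RZ,ZCC}. Section~\ref{Laws-sec} describes the model and Section~\ref{Energy-sec} its energy. Section~\ref{Main-sec} contains the main results, and Section~\ref{Conc-sec} concludes. The lemmas are proved in the appendices.

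\section{Laws of learning in stationary environments}
\label{Laws-sec}
The inputs lie in a closed ball $\X\subset\Reals^d$. A \emph{stationary environment} is a stationary ergodic process $x:\Reals\to\X$ whose paths are Lipschitz with a constant $C_x$. By ergodicity, the probability that the path is periodic is $1$ or $0$, and the environment is called \emph{periodic} or \emph{aperiodic} accordingly. Constant paths count as periodic. All probability measures are completed.

As in~\cite{BBG}, with unit masses and dissipation function $e^{\theta t}$, $\theta>0$, the weights $w(t)\in\Reals^m$ obey
\begin{equation}
\ddot w+\theta\dot w+\V_w(x(t),w)=0 .
\label{Law}
\end{equation}
We assume that the loss $\V$ is $C^2$ and that
\begin{equation}
\mu I\preceq \V_{ww}\preceq LI\quad\text{on }\X\times\Reals^m,\qquad 0<\mu\le L<\theta^2 .
\label{Stable}
\end{equation}
The simplest example is $\V=\frac12\|w-x\|^2$ with $\theta>1$.

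Such an agent forgets its initial state. By Lemma~\ref{StabLemma}, Eq.~\eqref{Law} has a unique solution $w^*$ with $(w^*,\dot w^*)$ bounded on $\Reals$, and every solution approaches it, together with its derivative, at an exponential rate $\lambda>0$. The process $w^*$ is itself a stationary environment in $\Reals^m$, and for all $t$ and $h$
\begin{equation}
\|w^*(t+h)-w^*(t)\|\le C\int_0^\infty e^{-\lambda r}\,\|x(t-r+h)-x(t-r)\|\,dr .
\label{Response}
\end{equation}

\section{Energy rate}
\label{Energy-sec}
Let $U=\V(x,w)+\frac12\|\dot w\|^2$ be the internal energy, and let $E(T)=\int_0^T\V_x(x,w)\cdot\dot x\,dt$ be the environmental energy.

\begin{theorem}
In a stationary environment, almost surely, every solution of Eq.~\eqref{Law} satisfies $E(T)/T\to\theta\,\Ex\|\dot w^*(0)\|^2$.
\end{theorem}
\begin{proof}
Multiplying Eq.~\eqref{Law} by $\dot w$ gives the balance $E(T)=\theta\int_0^T\|\dot w\|^2dt+U(T)-U(0)$ of~\cite{BBG}. Since $U$ is bounded and $\dot w-\dot w^*\to0$, the claim follows from the ergodic theorem.
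\end{proof}

Thus the energy grows linearly unless $w^*$ is constant, whatever the order of quasi-periodicity. For instance, $\sin t$ with a random phase has every order, with $\gamma(t)=t+2\pi-e^{-t}$, and for the quadratic loss its response is not constant. So Theorems~3 and~4 of~\cite{BBG}, on bounded energy and convergence of the weights, need an additional hypothesis. The conclusion that remains meaningful for general stationary data is consistency, to which we now turn. No result of~\cite{BBG} is used below.

\section{Stationary quasi-periodic environments}
\label{Main-sec}
We allow slightly more maps $\gamma$ than~\cite{BBG} does, which strengthens the negative results.

\begin{definition}
A \emph{return map} is a map $\gamma(t)=t+\tau(t)$ whose \emph{delay} $\tau:[0,\infty)\to(0,\infty)$ is continuous and non-decreasing. It is \emph{strict} if it is differentiable with $\gamma'>1$. A signal $x$ is \emph{quasi-periodic of order} $p>0$ if, for some return map and some $\epsilon>0$,
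\begin{equation}
\|x(t)-x(\gamma(t))\|\le\frac{\epsilon}{(1+t)^p}\qquad\text{for all }t\ge0 .
\label{QP}
\end{equation}
\end{definition}

The definition of~\cite{BBG} on the half-line is the case of strict maps. For a random signal, both $\gamma$ and $\epsilon$ may depend on the whole path.

In an aperiodic environment the delay has to grow without bound, and it has to pass through all intermediate values. It can do so at no cost during a \emph{night}, that is, a long interval on which the input is constant. We use nights of infinitely many lengths.

\begin{theorem}
\label{ExampleTh}
There is an aperiodic stationary environment $x:\Reals\to[0,1]$ whose paths are almost surely smooth and quasi-periodic of order $1/4$, with a strict return map.
\end{theorem}
\begin{proof}
For $n\ge4$ put $P_n=2^{2^n-4n}$ and $\ell_n=2^{-n}P_n$. Then $P_4=1$, each $P_n$ divides $P_{n+1}$, and for $n\ge5$
\begin{equation}
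\ell_{n+1}\ge2P_n\ge2\ell_n,\qquad P_{n-1}/\ell_n=8\,P_{n+1}^{-1/4}.
\label{Scales}
\end{equation}
Consider the compact group of sequences $(c_n)_{n\ge5}$ with $c_n\in\Reals/P_n\Ints$ and $c_{n+1}\equiv c_n \pmod{P_n}$. The real line is a dense subgroup, so its translations are ergodic for the Haar measure. Draw $(c_n)$ from this measure and represent $c_n$ in $[0,P_n)$, where it is uniform. Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi=0$ on $[0,1]$, $\chi=1$ on $[2,\infty)$ and $|\chi'|\le2$. Define
\[
x(t)=\prod_{n\ge5}g_n(t),\qquad g_n(t)=\chi\Big(\frac{\dist(t,\,c_n+P_n\Ints)}{\ell_n}\Big).
\]
This process is stationary and ergodic, with Lipschitz constant $\sum_{n\ge5}2/\ell_n\le1$. Since $\Prob(x(0)=1)\ge1-\sum_{n\ge5}4\cdot2^{-n}>0$, almost every path takes the value $1$. Every path vanishes on the arbitrarily long intervals $[c_n-\ell_n,c_n+\ell_n]$, so the environment is aperiodic.

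By the Borel--Cantelli lemma, almost surely $3\ell_n\le c_n\le P_n-3\ell_n$ for all $n$ from some $n_0\ge5$ on. For these $n$ we have $g_n=1$ on $[-\ell_n,\ell_n]$, so $x$ is smooth. We also have $c_{n+1}>c_n+1$. Choose a smooth non-decreasing $\tau_0\ge1$ with
\[
\tau_0=P_{n-1}\quad\text{on }[c_n+1,c_{n+1}],\qquad n\ge n_0 .
\]
The factors $g_k$ with $k<n$ have period $P_{n-1}$. Hence, by Eq.~\eqref{Scales},
\begin{equation}
\sup_{s\in\Reals}|x(s+P_{n-1})-x(s)|\le\sum_{k\ge n}\frac{2P_{n-1}}{\ell_k}\le32\,P_{n+1}^{-1/4}.
\label{Day}
\end{equation}
For $t\in[c_n+1,c_{n+1}]$ the right side is at most $32\,t^{-1/4}$. For $t\in[c_{n+1},c_{n+1}+1]$ we have $\tau_0(t)\le P_n\le\ell_{n+1}-1$, and therefore
\begin{equation}
x=0\quad\text{on }[t-\ell_{n+1},\,t+\tau_0(t)].
\label{Night}
\end{equation}
So $|x(t+\tau_0(t))-x(t)|\le32\,t^{-1/4}$ for all large $t$. Finally, $\tau(t)=\tau_0(t)-e^{-t}/2$ gives a strict return map and adds at most $e^{-t}/2$ to the error.
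\end{proof}

The exponent $1/4$ might look like a defect of this construction. A return map could grow gradually, or by many small irregular steps, and the signal need not have any long night. Our main result is that no construction does better.

\begin{theorem}
\label{RigidityTh}
Almost every path of an aperiodic stationary environment fails to be quasi-periodic of order $p$ for every $p>1/4$.
\end{theorem}

The idea is the following. By stationarity, a typical instant is crossed by return maps of all ages $u$, that is, maps started about $u$ time units earlier. Let $h_u$ be their delays at that instant, and let $q<p$. The map of age $u$ can be iterated $u^q$ times with a small total error, so it makes the signal repetitive at the scales between $h_u$ and $h_uu^q$. If these ranges covered all the scales between $h_t$ and $2t$, the signal would look the same throughout the life of the map of age $t$. Lemma~\ref{DescentLemma} shows that a delay cannot grow in such a signal. So some scales are left uncovered, and for $q>1/4$ there is not enough room for that.

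\begin{proof}
Suppose the contrary. Since an order implies all the lower ones, there is $p\in(1/4,1)$ such that $x$ has order $p$ with positive probability. Fix $q\in(1/4,p)$ and $\xi>0$ such that $q'=q/(1+2\xi)>1/4$. Fix a path to which Lemma~\ref{AgesLemma} applies, with its ages $u$ and delays $h_u\ge2$. With logarithms in base $2$, put
\[
\Cov=\bigcup_u\,(\log h_u,\ \log h_u+q\log u]\subset(0,\infty).
\]
Given a large $b$, apply Lemma~\ref{GapLemma} with $\log T=b/(1+2\xi)$. It gives an age $t\ge T$ with $\log 2t<b$ such that $(\log h_t,\log 2t]\not\subset\Cov$. Consider the connected component of $\Cov$ that contains $(\log h_t,\log h_t+q\log t]$. It has length at least $q'b$, and its right end is smaller than $b$.

Start from $b_0$, and let $b_{n+1}<b_n$ be the right end of the component obtained from $b=b_n$. Since $b_{n+1}\ge q'b_n$, this can be repeated any prescribed number of times if $b_0$ is large enough. The components ending at $b_{n+1}$ and $b_{n+2}$ are distinct, hence disjoint, so
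\[
b_{n+1}-b_{n+2}\ge q'b_n .
\]
The ratios $r_n=b_{n+1}/b_n\in(0,1)$ thus satisfy $r_n(1-r_{n+1})\ge q'$, which gives
\[
r_n-r_{n+1}\ge r_n+\frac{q'}{r_n}-1\ge2\sqrt{q'}-1>0 .
\]
This cannot hold for more than $1/(2\sqrt{q'}-1)$ steps, a contradiction.
\end{proof}

We can now determine the best exponent in the consistency bound.

\begin{theorem}
\label{ConsistencyTh}
Consider Eq.~\eqref{Law} under condition~\eqref{Stable}, and suppose that $x\mapsto\V_w(x,w)$ is injective on $\X$ for each $w$.
\begin{enumerate}
\item[i.] In every aperiodic stationary environment, almost surely,
\[
\limsup_{t\to\infty}\ t^{\beta}\,\|w(t)-w(\gamma(t))\|=\infty
\]
for every solution $w$, every return map $\gamma$ and every $\beta>1/4$.
\item[ii.] Take the environment of Theorem~\ref{ExampleTh}, placed on a segment of $\X$, with its strict return map. Almost surely, every solution satisfies $\|w(t)-w(\gamma(t))\|=O(t^{-1/4})$.
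\end{enumerate}
\end{theorem}
\begin{proof}
Since $w-w^*$ decays exponentially and $\gamma(t)>t$, it suffices to consider $w^*$. If $w^*$ has period $P$, then Eq.~\eqref{Law} gives $\V_w(x(t+P),w^*(t))=\V_w(x(t),w^*(t))$, so $x$ has period $P$. In case~i, therefore, $w^*$ is an aperiodic stationary environment. A finite upper limit would make it quasi-periodic of order $\beta$, which Theorem~\ref{RigidityTh} excludes.

In case~ii we use Eq.~\eqref{Response} with $h=\tau_0(t)$. For $t\in[c_n+1,c_{n+1}]$, its right side is $O(P_{n+1}^{-1/4})$ by Eq.~\eqref{Day}. For $t\in[c_{n+1},c_{n+1}+1]$, it is $O(e^{-\lambda\ell_{n+1}})=O(P_{n+1}^{-1/4})$ by Eq.~\eqref{Night}. In both ranges $t\le P_{n+1}+1$. Replacing $\tau_0$ by $\tau$ adds $O(e^{-t})$.
\end{proof}

Without injectivity, part~i still holds unless $w^*$ is periodic. The obstruction is also independent of the learning law. Theorem~\ref{RigidityTh} applies to any aperiodic, bounded and Lipschitz weight process that is a time-invariant measurable function of the environment, even one that depends on future inputs.

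For $p\le1/4$ the exponent $p-1/2$ of~\cite{BBG} is negative. On average, however, stationarity gives the full exponent $p$.

\begin{theorem}
Let $0<p<1$. In a stationary environment, almost surely, every solution of Eq.~\eqref{Law} and every return map satisfying Eq.~\eqref{QP} obey
\[
\frac1T\int_0^T\|w(t)-w(\gamma(t))\|\,dt=O(T^{-p}).
\]
\end{theorem}
\begin{proof}
We may assume that $w=w^*$ and that $x$ is not constant. Use Eq.~\eqref{Response} with $h=\tau(t)$. The range $r>t$ contributes $O(e^{-\lambda t})$. For $r\le t$,
\[
\|x(t-r+\tau(t))-x(t-r)\|\le C_x\big(\tau(t)-\tau(t-r)\big)+\epsilon(1+t-r)^{-p}.
\]
The integral of this over $t\in[r,T]$ is at most $C_xr\tau(T)+O(T^{1-p})$. Now integrate against $e^{-\lambda r}dr$ and apply Lemma~\ref{GrowthLemma}.
\end{proof}

\section{Conclusions}
\label{Conc-sec}
Quasi-periodicity and stationarity have only periodic signals in common above the order $1/4$, and they share aperiodic signals at that order and below. A theory of quasi-periodic learning that is meant to include aperiodic stationary data must therefore work with $p\le1/4$, and it cannot promise consistency with a larger exponent. The dissipative dynamics attains the exponent $1/4$. Our example is driven by a group rotation and is not mixing. We leave open whether a mixing environment can have positive order.

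\appendix
\section{Stability results on the learning dynamics}
The following is a standard contraction estimate, of the kind described in~\cite{LS}.

\begin{lemma}
\label{StabLemma}
Assume condition~\eqref{Stable} and put $\lambda=\min(\mu,\theta^2-L)/\theta$. For every continuous $x:\Reals\to\X$, Eq.~\eqref{Law} has a unique solution $w^*$ with $(w^*,\dot w^*)$ bounded on $\Reals$, and the bound does not depend on $x$. Every solution satisfies $\|w-w^*\|+\|\dot w-\dot w^*\|=O(e^{-\lambda t})$, and Eq.~\eqref{Response} holds. The map $x\mapsto w^*$ is measurable and commutes with time shifts.
\end{lemma}
\begin{proof}
Let $\ddot\omega+\theta\dot\omega+A(t)\omega=f$, with $A(t)$ symmetric and with spectrum in $[\mu,L]$. Put $v=\omega+2\dot\omega/\theta$ and $z=(\omega,v)$. Since $\|\theta I-2A/\theta\|\le\theta-2\lambda$,
\[
\frac12\frac{d}{dt}\|z\|^2=-\frac\theta2\|z\|^2+v\cdot\Big(\theta I-\frac{2A}{\theta}\Big)\omega+\frac2\theta\,v\cdot f
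\le-\lambda\|z\|^2+\frac2\theta\|z\|\,\|f\| .
\]
Hence $\|z(t)\|\le e^{-\lambda(t-s)}\|z(s)\|+\frac2\theta\int_s^te^{-\lambda(t-r)}\|f(r)\|\,dr$ for $s\le t$.

We apply this three times, with $A$ an average of $\V_{ww}$ over a segment. First take $\omega=w$ and $f=-\V_w(x,0)$. This shows that the solutions starting at rest at the origin at the times $-n$ are uniformly bounded, with their derivatives. Next take for $\omega$ the difference of two solutions, with $f=0$. This shows that these solutions converge locally uniformly as $n\to\infty$, and that their limit $w^*$ is the unique bounded solution and attracts all the others. Measurability follows from the construction, and shift invariance from uniqueness. Finally, for $\omega=w^*(\cdot+h)-w^*$ we have $\|f\|\le C\|x(\cdot+h)-x\|$, because $\V_w$ is Lipschitz on bounded sets. Letting $s\to-\infty$ gives Eq.~\eqref{Response}.
\end{proof}

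\section{Matching results on time-warped signals}
Two functions $f$ and $g$, on compact intervals $I$ and $J$, are \emph{$\delta$-matched} if there is an increasing homeomorphism $\phi:I\to J$ with $\|f-g\circ\phi\|\le\delta$ on $I$. Matches can be inverted, restricted and composed, and errors add under composition.

For $a>0$, let $N_a(f,I)$ be the largest $n$ for which $I$ contains points $s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n$ with $\|f(t_i)-f(s_i)\|\ge a$ for all $i$. A $\delta$-match gives
\[
N_{a+2\delta}(f,I)\le N_a(g,J).
\]
A $C_x$-Lipschitz signal has $N_a(x,I)\le C_x|I|/a$. For adjacent compact intervals $I$ and $I'$,
\[
N_a(f,I)+N_a(f,I')\le N_a(f,I\cup I')\le N_a(f,I)+N_a(f,I')+1 .
\]

A \emph{pattern} is a $1$-periodic function $F:\Reals\to\Reals^d$ that is Lipschitz on $(-1,0]$. It may jump at the integers. Let $\diam F$ be the diameter of its range, and let $n_a(F)=\lim_k N_a(F,[0,k])/k$. If two values of $F$ are at distance at least $a$, then $n_a(F)\ge2$, and otherwise $n_a(F)=0$. For an interval $I$ of integer length $k\ge1$, concatenating translates gives $N_a(F,I)\le k\,n_a(F)\le N_a(F,I)+1$. Therefore
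\begin{equation}
\tfrac k2\,n_a(F)\le N_a(F,I)\le k\,n_a(F).
\label{Count}
\end{equation}
Given the signal $x$, a compact interval $J$ is an \emph{$\eta$-copy} of $F$ if $x|_J$ is $\eta$-matched with the restriction of $F$ to some interval of length $2$.

Let $y_0>y_1>\dots>y_M$ with $M\ge2$, and suppose that the restrictions of $x$ to consecutive \emph{blocks} $[y_{j+1},y_j]$ are $\delta$-matched. The \emph{pattern of the block} $[y_1,y_0]$ is defined by $F(r)=x(y_0+r(y_0-y_1))$ on $(-1,0]$. Composing the matches shows that
\begin{equation}
x|_{[y_M,y_0]}\text{ is $M\delta$-matched with }F|_{[-M,0]},\text{ with $y_j$ corresponding to $-j$.}
\label{Blocks}
\end{equation}

The first lemma says that matched blocks cannot shrink to a point in a signal that looks everywhere like one pattern, unless the number of oscillations of that pattern exceeds every power of $1/\delta$.

\begin{lemma}
\label{DescentLemma}
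Let $x$ be Lipschitz, and let $y_0>y_1>\cdots$ be a bounded sequence whose consecutive blocks are $\delta$-matched. Let $F$ be a pattern with $\diam F>2a$. Suppose that every $y_j$ is the right end of a $\delta$-copy of $F$, and that $[y_1,y_0]$ contains a $\delta$-copy of $F$. Then
\[
n_a(F)\ge(Q/16)^k
\]
for all integers $Q\ge2$ and $k\ge1$ such that $2^{k+5}Q\delta\le a$.
\end{lemma}
\begin{proof}
Say that a pattern \emph{fits with error $\eta$} if every $y_j$ is the right end of an $\eta$-copy of it, and some interval $[y_{j+Q},y_j]$ contains an $\eta$-copy of it. Let $F$ be any pattern that fits with error $\eta$ and has $\diam F>2\eta$. Put $\eta'=2\eta+(Q+1)\delta$. We claim that some pattern $F'$ fits with error $\eta'$ and satisfies
\begin{equation}
\diam F'\ge\diam F-2\eta',\qquad n_{b+4\eta'}(F')\le\frac{16}{Q}\,n_b(F)\quad\text{for all }b>0 .
\label{Step}
\end{equation}

Every $\eta$-copy of $F$ has length at least $(\diam F-2\eta)/C_x>0$, while $y_j-y_{j+Q}\to0$. So there is $j$ such that $[y_{j+Q},y_j]$ contains an $\eta$-copy $J$ of $F$, and $[y_{j+Q+1},y_{j+1}]$ contains none. Let $G$ be the pattern of the block $[y_{j+1},y_j]$. By Eq.~\eqref{Blocks}, $x|_{[y_{j+Q+1},y_j]}$ is $(Q+1)\delta$-matched with $G|_{[-Q-1,0]}$.

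By the choice of $j$, the copy of $F$ that ends at $y_{j+1}$ contains $[y_{j+Q+1},y_{j+1}]$. Thus $Q$ periods of $G$ are $\eta'$-matched with at most two periods of $F$, and Eq.~\eqref{Count} gives
\begin{equation}
n_{b+2\eta'}(G)\le\frac4Q\,n_b(F).
\label{GF}
\end{equation}
In the other direction, the copy $J$ provides a match $\phi$ from $F$, on an interval $I$ of length $2$, to a restriction of $G$. Its error is at most $\eta+(Q+1)\delta$. There are two cases.

Suppose that $\phi$ maps some unit subinterval of $I$ onto an interval of length at most $2$. Then Eq.~\eqref{Count} gives $n_{b+4\eta'}(F)\le4\,n_{b+2\eta'}(G)$. By Eq.~\eqref{GF}, the claim holds with $F'=F$.

Otherwise, we take $F'=G$. The diameter bound follows from the match $\phi$, and the bound on $n$ from Eq.~\eqref{GF}. The interval $[y_{j+2},y_j]\subset[y_{j+Q},y_j]$ is an $\eta'$-copy of $G$. It remains to find such a copy ending at any given $y_i$. The signal on some interval ending at $y_i$ is $\eta$-matched with $F$ on a unit interval. An integer translate of this unit interval lies in $I$, and $\phi$ maps the translate onto more than two periods of $G$. Composing the two matches and keeping the last two periods of $G$ gives the required copy. This proves the claim.

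We now iterate from $F_0=F$ and $\eta_0=\delta$. The errors satisfy $\eta_i+(Q+1)\delta=2^i(Q+2)\delta$, so $S=\eta_1+\dots+\eta_k\le2^{k+2}Q\delta\le a/8$. The diameters stay above $2a-2S\ge7a/4$, so all $k$ steps are allowed. Since $a+4S<7a/4$, Eq.~\eqref{Step} gives
\[
2\le n_{a+4S}(F_k)\le(16/Q)^k\,n_a(F). \qedhere
\]
\end{proof}

\begin{lemma}
\label{GrowthLemma}
Let $x$ be a non-constant stationary environment and $0<p<1$. Almost surely, every return map satisfying Eq.~\eqref{QP} has $\tau(T)=O(T^{1-p})$.
\end{lemma}
\begin{proof}
Choose $a>0$ with $\Ex N_{2a}(x,[0,1])>0$. By superadditivity and the ergodic theorem, there is $c>0$ such that, almost surely, for all large $T$,
\[
N_{2a}(x,[T,2T])\ge\int_T^{2T-1}N_{2a}(x,[s,s+1])\,ds\ge cT .
\]
Fix such a path and a return map, whose delay we may assume to be unbounded. Put $t_j=\gamma^j(0)$ and $B_j=[t_j,t_{j+1}]$. The map $\gamma$ matches $x|_{B_j}$ with $x|_{B_{j+1}}$, with error $\epsilon(1+t_j)^{-p}$.

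Let $H=KT^{1-p}$, and let $l$ be the last index with $|B_l|\le H$. Then $t_l\to\infty$ as $T\to\infty$, and $t_{l+1+i}\ge iH$. Every block $B_j$ with $j>l$ and $t_j\le2T$ is therefore matched with $B_l$ with error at most
\[
2\epsilon\,t_l^{-p}+\epsilon\sum_{1\le i\le2T/H}(iH)^{-p}\le o(1)+\frac{2\epsilon}{(1-p)K}\le\frac a2,
\]
provided that $K$ is a large constant and $T$ is large. So $N_{2a}(x,B_j)\le N_a(x,B_l)\le C_xH/a$. The bound $N_{2a}(x,B_j)\le C_xH/a$ also holds for $j\le l$, since then $|B_j|\le H$. At most $T/\tau(T)+2$ blocks are needed to cover $[T,2T]$. Hence
\[
cT\le\big(T/\tau(T)+2\big)\big(C_xH/a+1\big),
\]
and $H=o(T)$ gives $\tau(T)=O(H)$.
\end{proof}

In the last two lemmas, $x$ is an aperiodic stationary environment that has order $p\in(0,1)$ with positive probability. Logarithms are in base $2$.

\begin{lemma}
\label{AgesLemma}
There is a constant $C$ such that the following holds almost surely. The path is not constant on $(-\infty,0]$. For every sufficiently large power of two $u$, called an \emph{age}, there are $s_u\in[-2u,-u]$ and a map $\gamma_u(r)=r+\tau_u(r)$ on $[s_u,\infty)$, with $\tau_u$ positive, continuous and non-decreasing, such that
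\begin{enumerate}
\item[i.] $\|x(r)-x(\gamma_u(r))\|\le C(1+r-s_u)^{-p}$ and $\tau_u(r)\le C(1+r-s_u)^{1-p}$ for all $r\ge s_u$;
\item[ii.] the delays $h_u=\tau_u(0)$ satisfy $2\le h_u\le u$ and tend to infinity with $u$;
\item[iii.] $\tau_u(-u/\log^3u)\ge h_u/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion follows from the ergodic theorem. By Poincar\'e recurrence, almost every path is a locally uniform limit of its own shifts $x(n_k+\cdot)$, with $n_k\to\infty$. If such a path satisfies Eq.~\eqref{QP} with $\tau\to P<\infty$, then $x(t+P)-x(t)\to0$, and so the path has period $P$. Hence, almost surely, every delay satisfying Eq.~\eqref{QP} is unbounded.

Consider the pairs $(x,\tau)\in C(\Reals,\Reals^d)\times C([0,\infty))$ such that $\tau$ is an unbounded delay, Eq.~\eqref{QP} holds with $\epsilon=C$, and $\tau(r)\le C(1+r)^{1-p}$ for all $r$. They form a Borel set. The projection of a Borel subset of a product of Polish spaces is universally measurable, and it admits a universally measurable selection (Jankov--von Neumann; see \cite[Theorems 18.1 and 21.10]{Kechris}). By Lemma~\ref{GrowthLemma}, our projection has positive probability if $C$ is large. So there is a Borel selection $x\mapsto\tau^x$ on a Borel set $\Gamma$ with $\Prob(\Gamma)>0$. By Egorov's theorem we may also assume that $\tau^x(r)\to\infty$ uniformly on $\Gamma$.

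Call $s\in[-2u,-u]$ a \emph{start} if $x(s+\cdot)\in\Gamma$. By the ergodic theorem, almost surely, the starts have measure $(\Prob(\Gamma)+o(1))u$. Put $\Delta=u/\log^3u$, and call a start \emph{bad} if $\tau=\tau^{x(s+\cdot)}$ satisfies $\tau(|s|)>2\tau(|s|-\Delta)$. By stationarity and Fubini's theorem, the expected measure of the bad starts is at most
\[
\Ex\Big[\mathbf 1_\Gamma\int_u^{2u}\log\frac{\tau^x(r)}{\tau^x(r-\Delta)}\,dr\Big]
\le\Delta\,\sup_{x\in\Gamma}\log\frac{\tau^x(2u)}{\tau^x(u-\Delta)}=O\Big(\frac{u}{\log^2u}\Big).
\]
The sum of $1/\log^2u$ over the large powers of two is finite. So, almost surely, the bad starts have measure $o(u)$. Let $s_u$ be any start that is not bad, and put $\tau_u(r)=\tau^{x(s_u+\cdot)}(r-s_u)$. Properties i--iii then hold for large $u$.
\end{proof}

\begin{lemma}
\label{GapLemma}
Fix a path as in Lemma~\ref{AgesLemma}, and let $0<q<p$ and $\xi>0$. For every large $T$ there is an age $t\in[T,T^{1+\xi}]$ such that
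\[
(h_t,2t]\not\subset\bigcup_u\,(h_u,\,h_uu^q],
\]
where the union is over all ages.
\end{lemma}
\begin{proof}
Put $\kappa=(p-q)/4$, so that $4\kappa<p$. Implied constants below do not depend on $T$ or on the ages. The inverse $\rho_u=\gamma_u^{-1}$ is increasing and $1$-Lipschitz, and its domain contains $[s_u+C,\infty)$. Since $h_u=O(u^{1-p})$, Lemma~\ref{AgesLemma} gives, for large $u$ and $y\in W_u=[-u/(2\log^3u),0]$,
\begin{equation}
h_u/2\le|f(y)-y|\le h_u,\qquad\|x(f(y))-x(y)\|=O(u^{-p}),\qquad f\in\{\gamma_u,\rho_u\}.
\label{Window}
\end{equation}

\emph{Step 1: two ages with comparable delays.} Take in $[T,T^{1+\xi}]$ a geometric progression of ages with ratio between $\log^4T$ and $2\log^4T$, and with a number of terms of order $\log T/\log\log T$. The corresponding numbers $\log\log h_u$ lie in an interval of length $O(\log\log T)$, so two of them differ by $o(1)$. Call these ages $t<v$, and put $h=h_t$ and $M=\lceil h^{2\kappa}\rceil$. As $T\to\infty$ we have $h\to\infty$, and eventually
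\[
h^{1-\kappa}\le h_v\le h^{1+\kappa},\qquad[-2t,0]\subset W_v .
\]
Using $4\kappa<p$ and $h=O(t^{1-p})$, we also get
\begin{equation}
Mv^{-p}\le Mh_v^{-p}=O(h^{-\kappa}),\qquad M(h+h_v)=O(t^{1-p^2})=o(|W_t|).
\label{Sizes}
\end{equation}
We suppose that $(h,2t]$ is contained in the union, and we verify the hypotheses of Lemma~\ref{DescentLemma}.

\emph{Step 2: shrinking blocks.} Put $z=s_t+h_v/2\in[-2t,0)$. Starting from $z$, each application of $\rho_t$ moves to the left by $O(h_v^{1-p})$, by Lemma~\ref{AgesLemma}(i). By Eq.~\eqref{Sizes}, $M$ applications move by less than $h_v/4$ in total. By monotonicity, the points $\rho_t^i(y)$ are then defined and at least $s_t+h_v/4$, for all $y\in[z,0]$ and $i\le M$. So $\sigma=\gamma_v\circ\rho_t^M$ is continuous and strictly increasing on $[z,0]$, and
\[
\|x(\sigma(y))-x(y)\|=O(Mh_v^{-p}+v^{-p})=O(h^{-\kappa}).
\]
At the two ends, Eqs.~\eqref{Window} and~\eqref{Sizes} give
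\[
\sigma(z)\ge z-h_v/4+h_v/2>z,\qquad\sigma(0)\le-Mh/2+h_v\le-2h_v .
\]
Hence $y_j=\sigma^j(0)$ is a strictly decreasing sequence in $[-2t,0]$. The map $\sigma$ matches its consecutive blocks with error $O(h^{-\kappa})$.

\emph{Step 3: the pattern.} Let $F$ be the pattern of the block $[\rho_v(0),0]$. Fix $a>0$ with $2a<\diam x((-\infty,0])$. For large $T$,
\begin{equation}
\diam F>2a,\qquad n_a(F)\le C_xh_v/a+2=O(h^{1+\kappa}).
\label{Few}
\end{equation}
The blocks $[\rho_v^{i+1}(0),\rho_v^i(0)]$ with $0\le i<M$ lie in $W_v$ and have lengths in $[h_v/2,h_v]$. By Eq.~\eqref{Blocks}, the signal on their union is matched with $F|_{[-M,0]}$, with error $O(Mv^{-p})=O(h^{-\kappa})$. Since $(M-2)h_v/2\ge h$, every point of $[-h,0]$ is the right end of an $O(h^{-\kappa})$-copy of $F$ of length at most $3h_v$. The copy $[\rho_v^2(0),0]$ is contained in $[y_1,y_0]$.

\emph{Step 4: copies everywhere.} Let $y\in[-2t,-h)$. By our supposition, some age $u$ satisfies $h_u<|y|\le h_uu^q$. Then $h<|y|=O(u^{1-4\kappa})$, so $u\ge h$ for large $T$. Also $|y|+3h_v=O(u^{(1-4\kappa)(1+\kappa)})$, so $[y-3h_v,0]\subset W_u$.

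By Eq.~\eqref{Window}, there is $j\le2u^q$ such that $y'=\gamma_u^j(y)\in[-h_u,0]$. The $1$-Lipschitz map $\rho_u^j$ sends any copy of $F$ of length at most $3h_v$ ending at $y'$ to a copy of length at most $3h_v$ ending at $y$. All the intermediate images lie in $[y-3h_v,0]$, so the error increases by $O(u^{q-p})=O(u^{-4\kappa})$.

If $y'<-h$, we repeat the procedure from $y'$. The distance to the origin decreases and is now at most $h_u$, so the age $u$ is never used again. Only finitely many ages have $h_u<2t$. Hence the procedure ends in $[-h,0]$, where Step~3 supplies a copy. The ages used are distinct powers of two and are at least $h$, so the added errors sum to $O(h^{-4\kappa})$. Thus every point of $[-2t,0]$, and in particular every $y_j$, is the right end of an $O(h^{-\kappa})$-copy of $F$.

\emph{Step 5: contradiction.} Lemma~\ref{DescentLemma} now applies for large $T$, with $\delta=O(h^{-\kappa})$, $Q=\lceil h^{\kappa/2}\rceil$ and the constant $k=\lceil4/\kappa\rceil$. It gives $n_a(F)\ge16^{-k}h^2$, which contradicts Eq.~\eqref{Few}.
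\end{proof}

\end{document}
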